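# SHARP REMAINDER EXPONENTS FOR BERAN'S ESTIMATOR IN TWICE DIFFERENTIABLE FIXED DESIGN MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Keilegom and Veraverbeke (1997) represented the error of Beran's estimator as a weighted sum plus a remainder of order $(\log n/(nh))^{3/4}$, assuming that the observable subdistribution functions are twice continuously differentiable in covariate and time. For the Kaplan-Meier estimator the corresponding exponent $3/4$ can be raised to $1$. We show that under their assumptions, at bandwidths $h=Cn^{-1/5}$, it cannot be raised at all, either for the estimator or for its bootstrap version. The cause is a deterministic area term. If the estimator may be changed while the weighted sum is kept, the best exponent in probability is $19/20$. With two covariate derivatives and $p$ time derivatives, the two exponents are $1-1/(2p)$ and $1-1/(10p)$. We also construct lifetime and censoring distributions, with two continuous derivatives in the covariate and one in time, for which the normalized error diverges and the bootstrap is inconsistent.

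*Key words and phrases:* Asymptotic representation, Beran estimator, bootstrap, fixed design, Lévy area, minimax lower bound, right censoring.

## 1. Introduction

Lifetimes $Y_1,\ldots,Y_n$ are recorded at fixed covariate values $0\le x_1\le\cdots\le x_n\le1$, subject to right censoring by $C_1,\ldots,C_n$. These $2n$ variables are positive and independent. At covariate value $z$ the lifetime has distribution function $F_z$ and the censoring time has distribution function $G_z$. We call the family $(F_z,G_z)$ a model.

The data are $T_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. Their law at $z$ is described by the pair $\mathbf H_z=(H_z^u,H_z^c)$, where

$$H_z^u(t)=P_z(T\le t,\delta=1),\qquad H_z^c(t)=P_z(T\le t,\delta=0),$$

and we put $H_z=H_z^u+H_z^c$. We fix $x\in(0,1)$ and a time interval, rescaled to $[0,1]$, with $H_x(1)<1$.

Let $F_{xh}$ be the estimator of Beran (1981) with Gasser-Müller weights $w_{ni}(x;h)$ and bandwidth $h=h_n\to0$. Van Keilegom and Veraverbeke (1997), cited below as VKV, proved that

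$$F_{xh}(t)-F_x(t)=\sum_{i=1}^n w_{ni}(x;h)g_{tx}(T_i,\delta_i)+r_n(t),\tag{1.1}$$

where $g_{tx}$ is the Kaplan-Meier influence function at $\mathbf H_x$ and

$$\sup_{0\le t\le1}|r_n(t)|=O\big((\log n/(nh))^{3/4}\big)\quad\text{a.s.}\tag{1.2}$$

They assume that $\mathbf H_z(t)$ is twice continuously differentiable in $(z,t)$, that $\log n/(nh)\to0$ and that $nh^5=O(\log n)$.

We determine how far (1.2) can be improved. Take $h=Cn^{-1/5}$, the order that minimizes the asymptotic mean squared error, and let $\mathbf H_z(t)$ have two continuous derivatives in $z$ and $p$ in $t$. The table gives the supremum of the exponents $a$ for which the remainder is $O_P((nh)^{-a})$ in every such model.

| | Conditions of VKV | General $p\ge1$ |
|---|---|---|
| Beran's estimator | $3/4$ | $1-1/(2p)$ |
| Best estimator with the sum in (1.1) | $19/20$ | $1-1/(10p)$ |

Thus no finite number of time derivatives, and no change of estimator, gives (1.1) the exponent $1$ throughout the class.

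Section 2 identifies a deterministic term in $r_n$. Section 3 constructs a model in which this term makes (1.2) sharp, including the logarithm when $nh^5=\log n$. Section 4 treats the bootstrap. Section 5 proves the second row of the table, by a lower bound and an estimator that attains it. Section 6 shows that the same mechanism can invalidate the normal and bootstrap approximations when the conditions with $p=1$ are placed on $F_z$ and $G_z$ instead of $\mathbf H_z$. Bounds for weighted empirical distribution functions are in the Appendix.

## 2. The area term in the almost sure representation

With $x_0=0$, the weights $w_{ni}(z;h)$ are proportional to $\int_{x_{i-1}}^{x_i}h^{-1}K((z-y)/h)\,dy$ and sum to one. We keep the design and kernel conditions of VKV:

(C1) $x_n\to1$, the largest spacing $x_i-x_{i-1}$ is $O(n^{-1})$, and it exceeds the smallest by $o(n^{-1})$.

(C2) $K$ is a Lipschitz probability density with mean zero and support in $[-L,L]$.

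Our smoothness conditions refer to $(z,t)\in[0,1]^2$, and $p\ge1$ is an integer:

(S$_0$) $\mathbf H_z(t)$ is continuously differentiable in $(z,t)$.

(S$_p$) (S$_0$) holds, and $\partial_z^2\mathbf H_z(t)$ and $\partial_t^m\mathbf H_z(t)$, $m\le p$, exist and are continuous.

(M) $\partial_z\partial_t\mathbf H_z(t)$ exists and is continuous.

The smoothness assumption of VKV is (S$_2$) together with (M).

We write $\|\cdot\|$ for the supremum over $t\in[0,1]$, summed over the components in the case of a pair. A prime on a function of time denotes its derivative, and $\Delta$ denotes its jump. The letter $c$ stands for positive constants that may change from line to line. Put $S=1-F_x$ and $\bar H=1-H_x$.

Let $\mathbf N_i(t)=(I(T_i\le t,\delta_i=1),\,I(T_i\le t,\delta_i=0))$. For nonrandom probability weights $w$, set

$$\mathbf H_w=\sum_i w_i\mathbf N_i,\qquad b_w=E\mathbf H_w-\mathbf H_x,\qquad \xi_w=\mathbf H_w-E\mathbf H_w,\qquad D_w=b_w+\xi_w.$$

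When $w_i=w_{ni}(x;h)$ we write $\mathbf H_{xh},b_h,\xi_h,D_h$. For a pair $Q=(Q^u,Q^c)$ of discrete subdistribution functions, put

$$\Lambda_Q(t)=\int_0^t\frac{dQ^u(s)}{1-Q^u(s-)-Q^c(s-)},\qquad F_Q(t)=1-\prod_{s\le t}(1-\Delta\Lambda_Q(s)).$$

Beran's estimator is $F_Q$ with $Q=\mathbf H_{xh}$. Conventions at the largest observation play no role here. Define

$$\ell(D)(t)=S(t)\left\{\int_0^t\frac{D^u+D^c}{\bar H^2}\,dH_x^u+\int_0^t\frac{dD^u}{\bar H}\right\},\qquad R(Q)=F_Q-F_x-\ell(Q-\mathbf H_x).$$

Then $g_{tx}(T_i,\delta_i)=\ell(\mathbf N_i-\mathbf H_x)(t)$, so that $r_n=R(\mathbf H_{xh})$. Also $\|\ell(D)\|\le c\|D\|$.

For right continuous functions of bounded variation that vanish at $0$, let

$$A(f_1,f_2)(t)=S(t)\int_0^t\frac{f_1(s-)}{\bar H(s)^2}\,df_2(s),\qquad A(D)=A(D^c,D^u).$$

This is a weighted area swept out by the plane curve $D$. Integration by parts gives

$$\|A(f_1,f_2)+A(f_2,f_1)\|\le c\|f_1\|\|f_2\|+c\sum_{s\le1}|\Delta f_1(s)\Delta f_2(s)|.\tag{2.1}$$

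For continuously differentiable functions, both $A(f_1,f_2)$ and $A(f_2,f_1)$ are therefore bounded by $c\|f_1\|\|f_2'\|$. By bilinearity, continuously differentiable pairs satisfy

$$\|A(D_1)-A(D_2)\|\le c\|D_1-D_2\|(\|D_1'\|+\|D_2'\|),\tag{2.2}$$

$$\|A(D_1)-A(D_2)\|\le c\|D_1'-D_2'\|(\|D_1\|+\|D_2\|).\tag{2.3}$$

Finally, let $U$ have density $K$ and define the smoothing bias $\beta_h=E\mathbf H_{x-hU}-\mathbf H_x$.

The exponent $3/4$ goes back to Lo and Singh (1986) for the Kaplan-Meier estimator. There the remainder was later reduced to order $n^{-1}$ up to logarithms; see Major and Rejtő (1988) and Gijbels and Wang (1993). In regression, González-Manteiga and Cadarso-Suárez (1994) obtained (1.2) with an additional term $h^2$, which VKV removed. The exponent $3/4$ persists in later extensions, such as Du and Akritas (2002) and Escobar-Bach and Goudet (2020). We know of no earlier result showing it to be necessary. The next theorem says that the random part of $r_n$ does behave as in the Kaplan-Meier case, and it isolates the part that does not.

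**THEOREM 2.1.** *Assume* (C1), (C2), (S$_0$), $h\to0$ *and* $\log n/(nh)\to0$.

(a) *We have*

$$\|r_n-A(\beta_h)\|=O\Big(\frac{\log n}{nh}+\|\beta_h\|^2\Big)\quad a.s.$$

*The same bound holds in probability without the factor* $\log n$.

(b) *Under* (S$_p$), $\|r_n\|=O(\log n/(nh))+o(h^{4-2/p})$ *a.s.*

PROOF. Lemma A.1(a) and (2.2) give $\|b_h-\beta_h\|+\|A(b_h)-A(\beta_h)\|\le c/n$. Apply Lemma 2.2 below with $\sigma^2=c/(nh)$. A fixed $y$ gives the bound in probability, and $y=2\log n$ with the Borel-Cantelli lemma gives the almost sure bound. For (b), Lemma A.1(b) yields $\|\beta_h\|^2=O(h^4)$ and $\|A(\beta_h)\|\le c\|\beta_h\|\|\beta_h'\|=o(h^{4-2/p})$. ∎

Two lemmas remain to be proved. The first is deterministic.

**LEMMA 2.1.** *Assume* (S$_0$). *Let $Q$ be a discrete pair with $Q(0)=0$, put $D=Q-\mathbf H_x$, and let $[Q]=\sum_{s\le1}(\Delta Q^u(s)+\Delta Q^c(s))^2$. If $\|D\|\le\bar H(1)/2$, then*

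$$\|R(Q)-A(D)\|\le c(\|D\|^2+[Q]).$$

PROOF. Uniformly on $[0,1]$,

$$\frac1{1-Q^u(s-)-Q^c(s-)}=\frac1{\bar H(s)}+\frac{D^u(s-)+D^c(s-)}{\bar H(s)^2}+O(\|D\|^2).$$

Integrate against $dQ^u=dH_x^u+dD^u$. With $\Lambda=-\log S=\int_0^\cdot dH_x^u/\bar H$ we obtain

$$S(\Lambda_Q-\Lambda)=\ell(D)+A(D)+A(D^u,D^u)+O(\|D\|^2).$$

The variation of $D^u$ is at most $2$, so the right side is $O(\|D\|)$. By (2.1), $A(D^u,D^u)=O(\|D\|^2+[Q])$.

Since $1-\Delta\Lambda_Q\ge\bar H(1)/2$, we have $-\log(1-F_Q)=\Lambda_Q+O([Q])$. Expanding the exponential gives

$$F_Q-F_x=S(\Lambda_Q-\Lambda)+O(\|D\|^2+[Q]),$$

and the lemma follows. ∎

**LEMMA 2.2.** *Assume* (S$_0$). *Let the nonrandom probability weights $w$ vanish outside a shrinking neighborhood of $x$, with $\max_i w_i\le\sigma^2$ and $\sigma^2\log n\to0$. Let $1\le y\le2\log n$ and $\epsilon=\|b_w\|+\sigma y^{1/2}$. For large $n$, with probability at least $1-16e^{-y}$,*

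$$\|D_w\|\le c\epsilon,\qquad \|A(D_w)-A(b_w)\|+\|R(\mathbf H_w)-A(b_w)\|\le c\epsilon^2.$$

PROOF. Apply Lemma A.2(b) with $Z=1$ to both components. Outside an event of probability at most $8e^{-y}$, both $\|\xi_w\|$ and $\|D_w\|$ are at most $c_1\epsilon$. In that case (2.1) gives

$$A(D_w)-A(b_w)=A(D_w^c,\xi_w^u)+A(\xi_w^c,b_w^u)=A(D_w^c,\xi_w^u)-A(b_w^u,\xi_w^c)+O(\epsilon^2).$$

Truncate $D_w^c(s-)$ at $\pm c_1\epsilon$, which changes nothing in the case considered. Both integrands are then predictable and bounded by $c\epsilon$. Two further applications of Lemma A.2(b) bound the integrals by $c\epsilon\sigma y^{1/2}\le c\epsilon^2$.

Almost surely there are no ties in $[0,1]$, so $[\mathbf H_w]\le\sigma^2$. As $\epsilon\to0$, Lemma 2.1 completes the proof. ∎

Truncating a predictable integrand is a standard device. Cui and Papanicolaou (2026), for instance, use it for the Kaplan-Meier remainder.

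## 3. Sharpness of the exponent

A small circle traversed many times sweeps out a large area. Examples of this kind are classical in Stieltjes integration and rough path theory (Young (1936), Friz and Hairer (2014)). For the related failure of Fréchet differentiability of integration in the supremum norm, see Dudley and Norvaiša (1999). We arrange for the smoothing bias $\beta_h$ to contain such a circle at every small bandwidth.

**THEOREM 3.1.** *Let $p\ge1$, and let $\varepsilon(h)>0$ tend to $0$ as $h\to0$. There is a model satisfying* (S$_p$), *and also* (M) *if $p\ge2$, with the following property. Whenever* (C1) *and* (C2) *hold, $h\to0$ and $\liminf nh^5>0$, we have for every $t\in(0,1]$*

$$\frac{r_n(t)}{\varepsilon(h)h^{4-2/p}}\to\infty\quad a.s.$$

PROOF. Choose a smooth even function $\phi\ge0$ that equals $u^4$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $j\ge1$ put

$$\tau_j=2^{-jp/2},\qquad \alpha_j(z)=\rho_j\tau_j^2\,\phi((z-x)/\tau_j),$$

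where $0\le\rho_j\le\rho$ and $\rho_j\to0$. On $[0,1]^2$ define

$$H_z^u(t)=\frac t4+\sum_j\alpha_j(z)\sin2^jt,\qquad H_z^c(t)=\frac t4+\sum_j\alpha_j(z)(\cos2^jt-1).\tag{3.1}$$

If $a/2+m/p\le1$, the derivative $\partial_z^a\partial_t^m$ of the $j$th term is at most $2\rho_j|\phi^{(a)}((z-x)/\tau_j)|$ in absolute value. For $a\le2$ we have $|\phi^{(a)}(u)|\le cu^2I(|u|\le2)$. Summing a geometric series therefore bounds the tail $j\ge J$ by $c\sup_{j\ge J}\rho_j$, uniformly in $(z,t)$. This proves (S$_p$), and (M) if $p\ge2$.

For small $\rho$, both time derivatives in (3.1) lie in $[1/8,3/8]$. Any pair with this property comes from a model. Take independent lifetimes and censoring times with hazard rates

$$\frac{\partial_tH_z^u}{1-H_z}\ \text{ and }\ \frac{\partial_tH_z^c}{1-H_z}\quad\text{on }[0,1],\qquad\text{and both equal to }1\text{ afterwards}.\tag{3.2}$$

Let $X$ be a random variable with $x-X\in[0,1]$. Put $\beta=E\mathbf H_{x-X}-\mathbf H_x$ and $\bar\alpha_j=E\alpha_j(x-X)\ge0$. Since $\phi(u)\le cu^4I(|u|\le2)$, we have $\sum_j\bar\alpha_j\le cEX^2$. Moreover,

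$$A(\beta)(t)=S(t)\sum_{i,j}\bar\alpha_i\bar\alpha_j\int_0^t(\cos2^is-1)\,2^j\cos(2^js)\,\frac{ds}{\bar H(s)^2}.$$

The function $\bar H^{-2}$ is monotone and bounded, so $|\int_0^t\cos(\omega s)\bar H^{-2}ds|\le c/|\omega|$. Write each integrand as a sum of cosines. Every nonzero frequency that occurs is at least $2^{j-1}$, and the zero frequency occurs only for $i=j$. Hence

$$A(\beta)(t)=\gamma(t)\sum_j2^j\bar\alpha_j^2+O\big((EX^2)^2\big),\qquad \gamma(t)=\frac{S(t)}2\int_0^t\frac{ds}{\bar H^2}\ge\frac t8.\tag{3.3}$$

We may assume $h^{1/p}\le\varepsilon(h)\le1$ on $(0,1]$. Take $\rho_j=\rho\sup\{\varepsilon(h)^{1/4}:h\le\tau_j^{1/2}\}$. Let $X=hU$, and let $j$ be the largest index with $\tau_j\ge Lh$. For small $h$,

$$2^j\ge ch^{-2/p},\qquad \bar\alpha_j=\rho_j\tau_j^{-2}h^4EU^4\ge c\,\varepsilon(h)^{1/4}h^2.$$

All terms of the sum in (3.3) are nonnegative. Also, $\liminf nh^5>0$ implies $\log n/(nh)=O(h^4\log(1/h))$. Theorem 2.1(a) now gives

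$$r_n(t)\ge ct\,\varepsilon(h)^{1/2}h^{4-2/p}-O(h^4\log(1/h))\quad\text{a.s.},$$

which proves the claim. ∎

**COROLLARY 3.1.** *Under the conditions of VKV, the $O$ in* (1.2) *can be replaced by $o$. No faster rate is available: if $h=(\log n/n)^{1/5}$ and $0<\varepsilon_n\to0$, some model satisfying those conditions has*

$$\frac{r_n(t)}{\varepsilon_n(\log n/(nh))^{3/4}}\to\infty\quad a.s.,\qquad 0<t\le1.$$

*For $h=Cn^{-1/5}$ the same holds with denominator $\varepsilon_n(nh)^{-3/4}$.*

PROOF. Take $p=2$ and $\varepsilon(h)=\sup\{\varepsilon_n:h_n\le h\}$ in Theorems 2.1 and 3.1, and use $h^3=(nh^5)^{3/4}(nh)^{-3/4}$. ∎

These are worst case statements, and the area is negligible in two familiar situations within (S$_1$). If $\partial_z^2\partial_t\mathbf H_z(t)$ is bounded, then $\|\beta_h'\|=O(h^2)$. If the censoring hazard $\lambda$ does not depend on $z$, then $(\beta_h^c)'=-\lambda(\beta_h^u+\beta_h^c)=O(h^2)$. In both cases $A(\beta_h)=O(h^4)$.

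## 4. The bootstrap remainder

The resampling scheme of VKV uses a pilot bandwidth $g=g_n$. The pairs $(T_i^*,\delta_i^*)$ are conditionally independent, and the $i$th equals $(T_j,\delta_j)$ with probability $w_{nj}(x_i;g)$. Let $\mathbf H^*$ and $F^*_{xhg}$ be the versions of $\mathbf H_{xh}$ and $F_{xh}$ computed from the resample. A star on $P$ or $E$ denotes conditioning on the data. The remainder in the bootstrap representation is

$$r_n^*=F^*_{xhg}-F_{xg}-\ell(\mathbf H^*-\mathbf H_{xg})=R(\mathbf H^*)-R(\mathbf H_{xg}).$$

Theorem 4.1 of VKV bounds it by $O_{P^*}((\log n/(nh))^{3/4})$ a.s. Their bandwidths satisfy

$$h=Cn^{-1/5},\qquad g/h\to\infty,\qquad g=O\big(h(\log n)^{1/4}\big).\tag{4.1}$$

**THEOREM 4.1.** *Assume* (C1), (C2) *and* (4.1), *and let $p\ge1$.*

(a) *Under* (S$_p$), $\|r_n^*\|=o_{P^*}(h^2g^{2-2/p})$ *a.s.*

(b) *Let $0<\varepsilon_n\to0$. There are a model satisfying* (S$_p$), *and* (M) *if $p\ge2$, and a subsequence along which $r_n^*(t)/(\varepsilon_nh^2g^{2-2/p})\to\infty$ in $P^*$-probability, a.s., for every $t\in(0,1]$.*

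For $p=2$ the rate is of order $(nh)^{-3/4}g/h$. So the power of $\log n$ in the bound of VKV can be lowered to $1/4$, but the power of $nh$ cannot be improved.

PROOF. Let $U_1,U_2$ be independent with density $K$, and put $\beta_{hg}=E\mathbf H_{x-hU_1-gU_2}-\mathbf H_x$. By Lemma 4.1 below and Lemma A.1(b),

$$r_n^*=A(\beta_{hg})-A(\beta_g)+O_{P^*}(h^4\log n)\quad\text{a.s.}\tag{4.2}$$

(a) A Taylor expansion in $hU_1$ gives $\|\beta_{hg}-\beta_g\|\le ch^2$. Both $\|\beta_{hg}'\|$ and $\|\beta_g'\|$ are $o(g^{2-2/p})$ by Lemma A.1(b). Now use (2.2).

(b) We use (3.1) with sparse coefficients. Let $j(n)$ be the largest $j$ with $\tau_j\ge2Lg_n$. Choose an increasing sequence $n_l\ge2^l$ such that $j(n_l)$ is strictly increasing, $\varepsilon_{n_l}\le l^{-3}$ and $2^{-j(n_{l+1})}\le1/n_l$. Set $\rho_{j(n_l)}=\rho/l$ and let all other $\rho_j$ vanish.

For $n=n_l$, compare (3.3) at $X=hU_1+gU_2$ and at $X=gU_2$. If $j\le j(n)$, the first value of $\bar\alpha_j$ exceeds the second, which is $\rho_j\tau_j^{-2}g^4EU^4$, by

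$$\rho_j\tau_j^{-2}\{6h^2g^2(EU^2)^2+h^4EU^4\}.$$

These indices thus contribute nonnegative amounts to the difference of the sums, and $j(n)$ contributes at least $cl^{-2}h^2g^{2-2/p}$. Since $2^j\bar\alpha_j^2\le c2^{-j}$, the remaining indices contribute $O(1/n)$. By (4.2),

$$r_n^*(t)\ge ct\,l^{-2}h^2g^{2-2/p}-O_{P^*}(h^4\log n)\quad\text{a.s.}$$

The first term dominates because $l\le\log_2n$, and the claim follows. ∎

**LEMMA 4.1.** *Assume* (C1), (C2), (S$_0$) *and* (4.1). *With $\epsilon^2=\log n/(nh)+\|\beta_g\|^2+\|\beta_{hg}\|^2$,*

$$\|r_n^*-A(\beta_{hg})+A(\beta_g)\|=O_{P^*}(\epsilon^2)\quad a.s.$$

PROOF. We have $E^*\mathbf H^*=\mathbf H_v$, where $v_j=\sum_iw_{ni}(x;h)w_{nj}(x_i;g)\le c/(ng)$. Two applications of Lemma A.1(a) give $\|b_v-\beta_{hg}\|\le c/n$. By Lemma 2.2 and (2.2), almost surely,

$$\|D_v\|=O(\epsilon),\qquad A(D_v)=A(\beta_{hg})+O(\epsilon^2),\qquad R(\mathbf H_{xg})=A(\beta_g)+O(\epsilon^2).$$

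Consider the indices $i$ with $w_{ni}(x;h)>0$. The conditional laws of these $T_i^*$ are dominated by the measure that puts mass $c/(ng)$ at each $T_j$ with $|x_j-x|\le3Lg$. This measure has bounded total mass. Hoeffding's inequality and a union bound show that, almost surely for large $n$, $P^*(T_i^*>1)\ge\bar H(1)/2$ for all these $i$. So Lemma A.2(a) applies conditionally to $\xi^*=\mathbf H^*-\mathbf H_v$, with $\sigma^2=c/(nh)$.

Put $D^*=D_v+\xi^*$. The functions $\xi^{*c}$ and $D_v^u$ have no common jumps, so (2.1) gives

$$A(D^*)-A(D_v)=A(D^{*c},\xi^{*u})-A(D_v^u,\xi^{*c})+O(\|\xi^*\|\|D_v\|).$$

By Lemma A.2(a), each term is $O_{P^*}(\epsilon^2)$ and $\|D^*\|=O_{P^*}(\epsilon)$. Two distinct draws coincide in $[0,1]$ with probability at most $c/(ng)$, so $E^*[\mathbf H^*]\le c/(nh)$, where $[\,\cdot\,]$ is the sum of squared jumps. Lemma 2.1 yields $R(\mathbf H^*)=A(\beta_{hg})+O_{P^*}(\epsilon^2)$. ∎

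## 5. The best exponent over all estimators

Subtracting $A(\beta_h)$ from Beran's estimator would give the exponent $1$, but this term depends on the unknown model. We now determine how much of it can be removed using the data.

In this section (C1) and (C2) hold and $h=Cn^{-1/5}$. For any estimator $\tilde F_n$, define

$$\tilde r_n(t)=\tilde F_n(t)-F_x(t)-\sum_{i=1}^nw_{ni}(x;h)g_{tx}(T_i,\delta_i).$$

Fix $B\ge1$ and $0<\kappa\le1/4$. Let $\mathcal P_p$ consist of the models that satisfy (S$_p$), with all derivatives named there bounded by $B$, and that have $H_z(1)\le1-\kappa$ for all $z$. Put

$$k=h^{-2/p},\qquad d_n=h^4k^{1/5}\asymp(nh)^{-1+1/(10p)}.$$

The constants in Section 2 and the Appendix depend on the model only through $B$ and $\kappa$. Hence

$$\|r_n-A(\beta_h)\|=O_P(h^4)\quad\text{uniformly over }\mathcal P_p.\tag{5.1}$$

The lower bound uses Le Cam's two point method (see Tsybakov (2009)). The passage to a single model by random signs follows the approach to individual lower rates in Antos *et al.* (2000).

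**THEOREM 5.1.** *Let $p\ge1$ and $t\in(0,1]$.*

(a) *For some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde F_n}\ \sup_{\mathcal P_p}P(|\tilde r_n(t)|>cd_n)\ge\tfrac13.$$

(b) *For every sequence of estimators and every positive sequence $\varepsilon_n\to0$, some fixed model in $\mathcal P_p$ has*

$$\limsup_{n\to\infty}P(|\tilde r_n(t)|>\varepsilon_nd_n)\ge\tfrac13.$$

*For $p\ge2$, both statements remain true if* (M) *is also required.*

PROOF. (a) Let $\eta=hk^{-2/5}$, so that $n\eta^5k^2=C^5$ and $kh^2\eta^2=d_n$. With $\psi(u)=(1-u^2)_+^3$, put

$$e_n^u(z,s)=\eta^2\psi\Big(\frac{z-x}\eta\Big)\sin ks,\qquad e_n^c(z,s)=h^2\psi\Big(\frac{z-x}h\Big)(\cos ks-1).$$

Their derivatives $\partial_z^a\partial_s^m$ with $a/2+m/p\le1$ are bounded uniformly in $n$. For $\theta=\pm1$, define a model through (3.2) by

$$H_z^u(s)=s/4+\theta\rho\,e_n^u(z,s),\qquad H_z^c(s)=s/4+\rho\,e_n^c(z,s).$$

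For small $\rho$ both models lie in $\mathcal P_p$, have subdensities in $[1/8,3/8]$ on $[0,1]$, and satisfy (M) if $p\ge2$.

The two laws of $(T_i,\delta_i)$ differ only for the $O(n\eta)$ indices with $|x_i-x|\le\eta$. Their subdensities on $[0,1]$ differ by at most $2\rho\eta^2k$. The event $T_i>1$ has probability at least $1/4$, and given this event the laws agree. Each chi-square divergence is therefore at most $c\rho^2\eta^4k^2$. The Kullback-Leibler divergence between the samples is then at most $c\rho^2n\eta^5k^2\le c\rho^2$. By Pinsker's inequality, their total variation distance is at most $1/3$ for small $\rho$.

Let $q=1-E\psi(U)>0$ and $q_n=1-E\psi(hU/\eta)\ge q$. Then

$$\beta_h^u(s)=-\theta\rho q_n\eta^2\sin ks,\qquad \beta_h^c(s)=-\rho qh^2(\cos ks-1).$$

The calculation leading to (3.3) gives, for large $n$,

$$\theta A(\beta_h)(t)=\rho^2qq_nd_n\{\gamma(t)+O(1/k)\}\ge\rho^2q^2t\,d_n/16.\tag{5.2}$$

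Here $S$ and $\bar H$ depend on the model, but we used only that $\bar H$ is monotone and $1/4\le\bar H\le S\le1$.

The statistic $W=F_{xh}(t)-\tilde F_n(t)$ equals $r_n(t)-\tilde r_n(t)$. By (5.1),

$$\tilde r_n(t)=A(\beta_h)(t)-W+O_P(h^4).$$

By the total variation bound, the event $\theta W\le0$ has probability at least $1/3$ on average over $\theta$. On this event $|A(\beta_h)(t)-W|\ge\rho^2q^2t\,d_n/16$. Since $h^4=o(d_n)$, part (a) follows.

(b) For signs $\theta=(\theta_l)_{l\ge1}$ and a rapidly increasing sequence $n_l$, take

$$H_z^u(s)=\frac s4+\rho\sum_l2^{-l}\theta_le_{n_l}^u(z,s),\qquad H_z^c(s)=\frac s4+\rho\sum_l2^{-l}e_{n_l}^c(z,s).$$

The differentiated series converge uniformly, so these models have the same smoothness and bounds as in (a).

Consider $\beta_h$ at $n=n_l$. The terms with index above $l$ contribute at most $ch_{n_{l+1}}^2$ to its norm. If $h_{n_{l+1}}\le h_{n_l}^2$, deleting them changes $A(\beta_h)$ by $O(h^4)$, by (2.2). The terms with index below $l$ have a bounded derivative $\partial_z^2\partial_s$. They contribute at most $c_lh^2$ to $\|\beta_h'\|$, where $c_l$ is determined by $n_1,\ldots,n_{l-1}$. By (2.3), deleting them changes $A(\beta_h)$ by $O(c_lh^4)$.

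Choose $n_l$ so large that also $\varepsilon_n\le8^{-l}$ and $(1+c_l)h^4\le8^{-l}d_n$ at $n=n_l$. Then (5.2) gives $\theta_lA(\beta_h)(t)\ge c4^{-l}d_n$ for all large $l$ and all $\theta$, while the error in (5.1) is $O_P(8^{-l}d_n)$.

Changing $\theta_l$ alone moves the law of the sample of size $n_l$ by at most $1/3$ in total variation. Arguing as in (a) and averaging over independent uniform signs, we get

$$\int P_\theta\big(|\tilde r_{n_l}(t)|>\varepsilon_{n_l}d_{n_l}\big)\,d\theta\ge\tfrac13-o(1).$$

The reverse Fatou lemma supplies a fixed $\theta$ with the stated property. ∎

To attain $d_n$ we use the dyadic decomposition familiar from the construction of Lévy's area, with a different covariate bandwidth at each time scale.

For $j\ge1$, divide $(0,1]$ into left open intervals $I$ of length $2^{1-j}$, with left and right halves $I^-$ and $I^+$. Writing $f(I)$ for the increment of $f$ over $I$, let

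$$\Gamma_j(f_1,f_2)(t)=\sum_If_1(I^-)\,f_2(I^+\cap(0,t]).$$

Put $\eta_j=h2^{-2j/5}$, $J=\lceil\frac34\log_2n\rceil$, and

$$\hat\beta_j=\mathbf H_{xh}-\mathbf H_{x\eta_j},\qquad \hat V=\sum_{j=1}^J\Gamma_j(\hat\beta_j^c,\hat\beta_j^u).$$

With $H_{xh}=H_{xh}^u+H_{xh}^c$, the corrected estimator is

$$\tilde F_n(t)=F_{xh}(t)-(1-F_{xh}(t))\int_0^t\frac{d\hat V(s)}{(1-H_{xh}(s-))^2}.\tag{5.3}$$

The correction is omitted if $H_{xh}(1)=1$. This estimator does not depend on $p$, $B$ or $\kappa$. It need not be monotone in $t$.

**THEOREM 5.2.** *For every $p\ge1$, the estimator* (5.3) *satisfies $\|\tilde r_n\|=O_P(d_n)$ uniformly over $\mathcal P_p$.*

PROOF. Write $\beta=\beta_h$ and $V(t)=\int_0^t\beta^cd\beta^u$. We first show that

$$E\|\hat V-V\|\le cd_n.\tag{5.4}$$

By Lemma A.1(b), $\|\beta\|\le ch^2$ and $\|\beta'\|\le ch^2k$. Let $\pi s$ be the largest multiple of $2^{-J}$ strictly below $s$. Telescoping gives

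$$\sum_{j\le J}\Gamma_j(\beta^c,\beta^u)(t)=\int_0^t\beta^c(\pi s)\,d\beta^u(s).$$

This differs from $V(t)$ by at most $c2^{-J}h^4k^2\le cd_n$, because $k^{9/5}\le h^{-18/5}\le c2^J$.

Fix $j\le J$ and put

$$\sigma_j=2^j\eta_j^2=h^22^{j/5},\qquad \omega_j=h^2\min(1,k2^{-j})+\eta_j^2.$$

The weights with bandwidth $h$ or $\eta_j$ are at most $c/(n\eta_j)\le c\sigma_j^2$. Write $\hat\beta_j=\mu_j+\zeta_j$, where $\mu_j=b_h-b_{\eta_j}$ and $\zeta_j=\xi_h-\xi_{\eta_j}$. As $\eta_j^2\ge c/n$, Lemma A.1 gives $\|\mu_j-\beta\|\le c\eta_j^2$. The increments of $\beta$ and $\mu_j$ over intervals of length at most $2^{-j}$ are therefore bounded by $c\omega_j$. The error at level $j$ is

$$\{\Gamma_j(\mu_j^c,\mu_j^u)-\Gamma_j(\beta^c,\beta^u)\}+\Gamma_j(\hat\beta_j^c,\zeta_j^u)+\Gamma_j(\zeta_j^c,\mu_j^u).$$

The first term is a sum over $2^{j-1}$ intervals and has norm at most $c2^j\eta_j^2\omega_j=c\sigma_j\omega_j$.

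The second term is $\int_0^tZ\,d\zeta_j^u$, with $Z=0$ on $I^-$ and $Z=\hat\beta_j^c(I^-)$ on $I^+$. This integrand is predictable. Since the subdensities are bounded, $EZ(s)^2\le c(\omega_j^2+\sigma_j^22^{-j})$. By Lemma A.2(a), the expected norm of the term is at most $c\sigma_j(\omega_j+\sigma_j2^{-j/2})$.

When $t$ is an endpoint of an interval $I$, the third term is $\int_0^tZ\,d\zeta_j^c$, with the nonrandom integrand $Z=\mu_j^u(I^+)$ on $I^-$ and $Z=0$ on $I^+$. For other $t$ there is one further summand, bounded by $c\omega_j\|\zeta_j\|$. Lemma A.2(a) bounds the expected norm of this term by $c\sigma_j\omega_j$.

Since $\eta_j^2\le\sigma_j2^{-j/2}$, the sum of all these bounds is at most

$$ch^4\sum_{j\ge1}\big\{2^{j/5}\min(1,k2^{-j})+2^{-j/10}\big\}\le ch^4k^{1/5}.$$

This proves (5.4).

Now $A(\beta)=S\int_0^\cdot\bar H^{-2}dV$, and the variation of $V$ is at most $ch^2$. On the event $\|D_h\|\le\kappa/2$, the integrand in (5.3) is monotone and bounded. Integration by parts shows that the correction in (5.3) then differs from $A(\beta)$ by at most

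$$c\|\hat V-V\|+ch^2\big(\|D_h\|+\|F_{xh}-F_x\|\big).$$

Both norms in the last bracket are $O_P(h^2)$, by Lemmas 2.1 and 2.2. The theorem follows from (5.1) and (5.4). ∎

## 6. A first order effect of the area

Under (S$_1$) and (4.1), the remainders in Theorems 2.1 and 4.1 are of smaller order than $(nh)^{-1/2}$, and $(nh)^{1/2}(F_{xh}-F_x)$ is bounded in probability. One might expect the same smoothness of $F_z$ and $G_z$ to serve equally well. It does not, because $H_z^u=\int(1-G_z)\,dF_z$ itself contains an area.

**THEOREM 6.1.** *Assume* (C1), (C2) *and* (4.1). *There is a model with $H_x(1)<1$, in which $F_z(t)$ and $G_z(t)$ have continuous derivatives $\partial_z,\partial_z^2,\partial_t$ on $[0,1]^2$, such that for every $t\in(0,1]$, in probability,*

$$(nh)^{1/2}(F_{xh}(t)-F_x(t))\to-\infty$$

*and*

$$\sup_y\big|P^*(F^*_{xhg}(t)-F_{xg}(t)\le y)-P(F_{xh}(t)-F_x(t)\le y)\big|\to1.$$

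PROOF. Let $\tau_j=2^{-j/2}$. The number of $j$ with $h\le\tau_j<g$ tends to infinity. We can therefore choose small $\rho_j$ decreasing to $0$ so slowly that

$$m(h)-m(g)\to\infty,\qquad\text{where }m(\eta)=EU^2\sum_{\tau_j\ge\eta}\rho_j^2.$$

Let $\chi$ be smooth and odd, equal to $u$ on $[-1,1]$ and zero outside $[-2,2]$. Put $\alpha_j(z)=\rho_j\tau_j^2\chi((z-x)/\tau_j)$. Define $F_z$ and $G_z$ on $[0,1]$ by the two right hand sides in (3.1), and give both hazard rate $1$ afterwards.

Both $|\chi(u)|$ and $|\chi''(u)|$ are at most $c|u|I(|u|\le2)$, and $\sum\tau_j<\infty$. So the series $\sum2^j|\alpha_j|$, $\sum|\partial_z\alpha_j|$ and $\sum|\partial_z^2\alpha_j|$ converge uniformly. Thus $F_z$ and $G_z$ have the stated smoothness, with densities in $[1/8,3/8]$ on $[0,1]$.

Expand $H_z^u=\int(1-G_z)\,dF_z$ in the $\alpha_j$. As in (3.3), all linear and quadratic coefficients are uniformly bounded, except for a part $-2^jt/2$ of the coefficient of $\alpha_j^2$. Also, $H_z=1-(1-F_z)(1-G_z)$ has a bounded second derivative in $z$. Hence, with $\iota(t)=(-t/2,t/2)$,

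$$\mathbf H_z=\iota\sum_j\rho_j^2\Psi_j(z-x)+\mathbf W_z,\qquad \Psi_j(y)=\tau_j^2\chi^2(y/\tau_j),$$

where $\partial_z^2\mathbf W_z$ is bounded. The series may be differentiated once in $z$ term by term, and (S$_0$) holds.

If $\tau_j\ge Lh$, then $E\Psi_j(hU)=h^2EU^2$. The other expectations sum to $O(h^2)$, since $\Psi_j\le c\tau_j^2$. Likewise, $E\Psi_j(hU_1+gU_2)-E\Psi_j(gU_2)=h^2EU^2$ if $\tau_j\ge2Lg$. For the other $j$ this difference is $O(h^2\tau_j/g)$ by Taylor's formula, because $|\Psi_j''(y)|\le cI(|y|\le2\tau_j)$ and $K$ is bounded. Consequently

$$\beta_h=h^2m(h)\iota+O(h^2),\qquad \beta_{hg}-\beta_g=h^2m(g)\iota+O(h^2).$$

The three functions $\beta_h,\beta_g,\beta_{hg}$ have norm $O(g^2\log n)$ and bounded derivatives. Apply (2.3) to the multiples of $\iota$ and (2.2) to the $O(h^2)$ terms. This shows that $A(\beta_h)$ and $A(\beta_{hg})-A(\beta_g)$ are $O(h^2)$.

The processes $\xi_h,\xi_g,\xi_v,\xi^*$ are $O_P(h^2)$ by Lemma A.2(a). Theorem 2.1(a) and Lemma 4.1 now give, under the joint law of data and resample,

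$$h^{-2}(F_{xh}(t)-F_x(t))=m(h)\,\ell(\iota)(t)+O_P(1),$$

$$h^{-2}(F^*_{xhg}(t)-F_{xg}(t))=m(g)\,\ell(\iota)(t)+O_P(1).$$

Here $\ell(\iota)(t)=-\frac12S(t)\int_0^tds/\bar H<0$. Since $m(h)\to\infty$ and $h^{-2}\asymp(nh)^{1/2}$, the first claim follows. For the second, take $y=h^2\ell(\iota)(t)\{m(h)+m(g)\}/2$. ∎

## Appendix

The two lemmas below control the mean and the centered part of a weighted empirical distribution function.

**LEMMA A.1.** (Weights and bias)

(a) *Assume* (C1) *and* (C2), *and let $[z-L\eta,z+L\eta]\subset[0,x_n]$. Then $w_{ni}(z;\eta)\le c/(n\eta)$. If $f$ has Lipschitz constant $1$, then*

$$\Big|\sum_iw_{ni}(z;\eta)f(x_i)-Ef(z-\eta U)\Big|\le c/n.$$

(b) *Assume* (S$_p$). *Let $EX=0$, $|X|\le\eta$ and $\beta=E\mathbf H_{x-X}-\mathbf H_x$. For small $\eta$,*

$$\|\beta\|\le c\eta^2,\qquad\|\beta'\|\le c\eta^{2-2/p}.$$

*For a fixed model, $\|\beta'\|=o(\eta^{2-2/p})$ as $\eta\to0$.*

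PROOF. (a) The normalizing constant of the weights equals $1$, the kernel is bounded, and all spacings are at most $c/n$.

(b) The first bound is Taylor's formula. For the others we use the interpolation inequality

$$\|f'\|\le c_p\big(u^{-1}\|f\|+u^{p-1}\|f^{(p)}\|\big),\qquad f\in C^p[0,1],\quad 0<u\le1$$

(DeVore and Lorentz (1993), Chapter 2). With $u=a\eta^{2/p}$ it gives

$$\|\beta'\|\le c\eta^{2-2/p}\big(a^{-1}+a^{p-1}\|\beta^{(p)}\|\big).$$

The choice $a=1$ proves the second bound. For a fixed model, $\|\beta^{(p)}\|\to0$ by uniform continuity. Let $\eta\to0$ and then $a\to\infty$. ∎

**LEMMA A.2.** (Integrals against the centered process)

*Let $(T_i,\delta_i)$ be any independent pairs with $T_i>0$, and let $w_i\le\sigma^2$ be nonrandom probability weights. Let $\nu$ be a measure on $[0,1]$ of mass at most $B$. Suppose that, whenever $w_i>0$, we have $P(T_i>1)\ge\kappa$ and the law of $T_i$ on $[0,1]$ is at most $\nu$. Let $\xi$ be either component of $\xi_w$, and let $Z$ be bounded and predictable for the filtration of $(\mathbf N_i)_{i\le n}$. The following bounds hold with $c=c(B,\kappa)$.*

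(a) $E\|\xi\|^2\le c\sigma^2$ *and* $E\|\int_0^\cdot Z\,d\xi\|\le c\sigma\sup_s(EZ(s)^2)^{1/2}$.

(b) *If $\nu$ has no atoms, $|Z|\le1$ and $1\le y\le\sigma^{-2}$, then*

$$P\Big(\Big\|\int_0^\cdot Z\,d\xi\Big\|>c\sigma y^{1/2}\Big)\le4e^{-y}.$$

PROOF. Let $N_i$ be the relevant component of $\mathbf N_i$. Write $dEN_i(s)=P(T_i\ge s)\lambda_i(s)\,d\nu(s)$, where $0\le\lambda_i\le1/\kappa$. The processes

$$M_i(t)=N_i(t)-\int_0^tI(T_i\ge s)\lambda_i(s)\,d\nu(s)$$

are independent martingales with $d\langle M_i\rangle\le\lambda_i\,d\nu$ (Andersen *et al.* (1993), Chapter II). We have $d\xi=dM+\zeta\,d\nu$, where

$$M=\sum_iw_iM_i,\qquad\zeta(s)=\sum_iw_i\lambda_i(s)\{I(T_i\ge s)-P(T_i\ge s)\}.$$

Since $\sum w_i^2\le\sigma^2$, we get $d\langle M\rangle\le\sigma^2d\nu/\kappa$ and $E\zeta(s)^2\le\sigma^2/\kappa^2$. Doob's inequality for the martingale part and the Cauchy-Schwarz inequality for the other part prove (a).

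For (b), we use the following inequality (van de Geer (1995), Lemma 2.1). A martingale $X$ with $X(0)=0$, jumps bounded by $a$ and $\langle X\rangle(1)\le v$ satisfies

$$P(\|X\|\ge u)\le2\exp\{-u^2/(2v+2au)\}.$$

As there are almost surely no ties, this applies to $\int Z\,dM$ with $a=\sigma^2$ and $v=B\sigma^2/\kappa$. Take $u=c\sigma y^{1/2}$ with $c$ large. Since $\sigma y^{1/2}\le1$, the bound is at most $2e^{-y}$.

Hoeffding's inequality gives $E\exp\{\zeta(s)^2/(c\sigma^2)\}\le2$ for every $s$. By Jensen's inequality the same holds with $\zeta(s)$ replaced by the $\nu$-average of $|\zeta|$. Markov's inequality then gives $P(\int|\zeta|\,d\nu>c\sigma y^{1/2})\le2e^{-y}$, which completes the proof. ∎
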